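# The Critical Gain of Gradient Play for Distributed Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented game mapping of Tatarenko, Shi and Nedić weighs the gradient of each player $j$ against a consensus term by a gain $\alpha_j>0$. The equilibrium does not depend on the gains, but existing analyses of the associated gradient play algorithm (GRANE) require them to be small. We determine how large they can be. Let the game mapping be $\mu$-strongly monotone and $L$-Lipschitz, and let $R_j$ be the $j$th diagonal entry of the pseudoinverse of the network Laplacian. We prove that GRANE converges geometrically, for arbitrary closed convex action sets and a small enough step size, whenever $\alpha_jR_j(L^2-2\mu^2)<\mu$ for all $j$. Quadratic games on two-dimensional tori show that this condition is sharp, including its constant. In particular, all gains are admissible on all networks if and only if $L/\mu\le\sqrt2$. Strictly below this threshold, the step size can also be chosen without any knowledge of the network.

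## I. Introduction

In many networked systems, the cost of an agent depends on actions that she cannot observe. To reach a Nash equilibrium, she can keep an estimate of the joint action, average it with those of her neighbors, and correct her own coordinate by a gradient step. Tatarenko, Shi and Nedić [1] encode this scheme in the *augmented mapping* $\mathbf F_a(\mathbf x)=(I-W)\mathbf x+\Lambda\tilde{\mathbf F}(\mathbf x)$. Here $W$ is the mixing matrix and $\Lambda=\mathrm{Diag}(\alpha_1,\dots,\alpha_n)$ contains the gains. They show that $\mathbf F_a$ characterizes the equilibrium for *every* positive $\Lambda$. They prove convergence of the projected iteration GRANE for *small* gains, which make $\mathbf F_a$ restricted strongly monotone.

Later analyses share this restriction. Let $\lambda_2$ be the smallest nonzero eigenvalue of $I-W$. The continuous-time result of [2] applies to a common gain $\alpha<\mu\lambda_2/(L^2+\mu L)$. The best condition of this type known to us is due to Pavel [3] and appears in [4, Lemma 3] as
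$$\alpha<\frac{4\mu\lambda_2}{(L+\theta)^2+4\mu\theta},\tag{1}$$
where $\theta\in[\mu,L]$ is the Lipschitz constant of $\tilde{\mathbf F}$. The direct methods [5], [6] and the extrapolated method [7] are also tuned to the spectral gap. Dependence on the network has been removed by adapting the consensus weights online [8], or by assuming diagonal dominance [9]. It also disappears when $\tilde{\mathbf F}$ is monotone [2], but this forces the players' gradients to be decoupled [4].

This paper asks whether GRANE needs small gains at all. We show that the answer is governed by the condition
$$\alpha_jR_j\,(L^2-2\mu^2)<\mu\quad\text{for all }j,\qquad R_j=[(I-W)^\dagger]_{jj}.\tag{2}$$
The contributions are as follows.

- Under (2), GRANE converges geometrically for nonlinear games with constraints and unequal gains (Theorem 1). If $L\le\sqrt2\mu$, then (2) is no restriction, whereas (1) always is. Otherwise, (2) replaces $\lambda_2$ by $1/R_j$. On a two-dimensional torus this raises the admissible gain from order $1/n$ to order $1/\log n$.
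- For every $L>\sqrt2\mu$, the right-hand side of (2) cannot be increased (Theorem 2).

In the range (2), the mapping $\mathbf F_a$ need not be restricted monotone, so we estimate whole trajectories instead of single steps. We use monotonicity between the estimates of neighbors and between the estimates of one player at different times. The framework is that of Zames–Falb multipliers [10] and integral quadratic constraints, and the continuation argument is taken from [11]. Such constraints were applied to full-information games in [12]. Pairing half a derivative in time with one derivative in space is an idea from parabolic equations [13]. The new ingredients are a multiplier for each player, obtained from the network as a Schur complement, and the sharp inequality that it satisfies (Lemmas 2 and 3).

Section II sets up the problem. Section III proves the auxiliary inequalities. Section IV establishes convergence and discusses rates. Section V constructs the divergent games, and Section VI concludes.

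**Notations.** We write $[n]=\{1,\dots,n\}$, $e_j$ for the coordinate vectors, $\mathrm i$ for the imaginary unit, and $v^{\mathsf H}$ for the conjugate transpose. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|v\|_Q^2=\mathrm{trace}(v^{\mathsf H}Qv)$. The $i$th row of $\mathbf x$ is $x_{(i)}$, and $\mathrm{diag}(\mathbf x)$ is its diagonal vector. For a real sequence $a=(a^k)_{k\in\mathbb Z}$ in $\ell^2$, we put $(\partial a)^k=a^{k+1}-a^k$ and $\hat a(\omega)=\sum_ka^ke^{-\mathrm ik\omega}$. The symbol $\int$ stands for $\frac1\pi\int_0^\pi d\omega$, so that $\|a\|_{\ell^2}^2=\int\|\hat a\|^2$. Finally, $z=e^{\mathrm i\omega}$ and $\sigma=|z-1|$.

## II. Nash Equilibrium Seeking

### A. Problem Formulation

There are $n\ge2$ players. Player $i$ has the action set $\Omega_i\subseteq\mathbb R$ and the cost $J_i(x_i,x_{-i})$. We put $\Omega=\prod_i\Omega_i$.

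**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$.

**Assumption 2.** The game mapping $\mathbf F(x)=(\nabla_iJ_i(x))_{i\in[n]}$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$. We write $\gamma=L/\mu$.

**Assumption 3.** The matrix $W$ is symmetric, nonnegative and stochastic, and its graph is connected.

As in [4], the constant $L$ refers to the whole mapping, while [1] uses componentwise constants. Under Assumptions 1 and 2 there is a unique Nash equilibrium $x^*\in\Omega$. It is characterized by $\langle\mathbf F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$ [14].

### B. The Augmented Mapping and GRANE

Row $i$ of $\mathbf x\in\mathbb R^{n\times n}$ is the estimate of the joint action held by player $i$. Following [1], let
$$\Omega_a=\{\mathbf x:\mathrm{diag}(\mathbf x)\in\Omega\},\qquad \tilde{\mathbf F}(\mathbf x)=\mathrm{Diag}\big(\nabla_iJ_i(x_{(i)})\big),\qquad \mathbf F_a(\mathbf x)=\Delta\mathbf x+\Lambda\tilde{\mathbf F}(\mathbf x),$$
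where $\Delta=I-W$. GRANE with step size $\lambda>0$ is the iteration
$$\mathbf x^{k+1}=\mathcal P_{\Omega_a}\{\mathbf x^k-\lambda\mathbf F_a(\mathbf x^k)\},\qquad\mathbf x^0\in\Omega_a.\tag{3}$$
The matrix $\mathbf x^*=\mathbf 1(x^*)^T$ is a fixed point of (3). We have $0\preceq\Delta\preceq2I$ and
$$\langle\mathbf a,\Delta\mathbf b\rangle=\sum_{i<j}w_{ij}\langle a_{(i)}-a_{(j)},\,b_{(i)}-b_{(j)}\rangle.\tag{4}$$

Put $R_j=(\Delta^\dagger)_{jj}$ and $R=\max_jR_j$. The spectral decomposition of $\Delta$ gives $1/4\le R_j\le1/\lambda_2$. The number $nR_j$ is the expected time for the random walk $W$ to hit $j$ from a uniform starting point [15, Ch. 2].

Replacing $(\mathbf F,\Lambda)$ by $(\mathbf F/\mu,\mu\Lambda)$ does not change (3). **In all lemmas and proofs we therefore take $\mu=1$ and $L=\gamma$.**

Let $\mathcal M_\gamma$ be the class of 1-strongly monotone, $\gamma$-Lipschitz maps $G:\mathbb R^n\to\mathbb R^n$ with $G(0)=0$. It contains $G(y)=\mathbf F(x^*+y)-\mathbf F(x^*)$. For $G\in\mathcal M_\gamma$, expanding the square shows that
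$$G-\mathrm{id}\ \text{ is monotone and }\sqrt{\gamma^2-1}\text{-Lipschitz}.\tag{5}$$
Given $G$ and a matrix $\mathbf y$, we denote by $\mathbf g$ the matrix with rows $G(y_{(i)})$. We also put $\mathbf h=\mathbf g-\mathbf y$, $y=\mathrm{diag}(\mathbf y)$ and $g=\mathrm{diag}(\mathbf g)$. Only the diagonal of $\mathbf g$ enters the algorithm, but the analysis uses the whole matrix.

## III. Inequalities for the Augmented Mapping

### A. A Static Estimate

**Lemma 1.** *For $G\in\mathcal M_\gamma$ and $\mathbf y\in\mathbb R^{n\times n}$,*
$$\langle g,y\rangle\ge\frac{\|\mathbf y\|^2}{4n}-6\gamma^2R\|\mathbf y\|_\Delta^2,\qquad\|g\|^2\le2\gamma^2\Big(\frac{\|\mathbf y\|^2}n+R\|\mathbf y\|_\Delta^2\Big).$$

*Proof.* A vector $v$ with mean $\bar v$ satisfies $v_i-\bar v=e_i^T\Delta^\dagger\Delta v$. Hence $|v_i-\bar v|^2\le R\|v\|_\Delta^2$ by the Cauchy–Schwarz inequality.

Let $\bar y,\bar g$ be the average rows of $\mathbf y,\mathbf g$, and put $r=\sqrt R\,\|\mathbf y\|_\Delta$. By (4), $\|\mathbf g\|_\Delta\le\gamma\|\mathbf y\|_\Delta$. Applying the vector inequality to each column gives
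$$\|y-\bar y\|\le r,\qquad\|y_{(i)}-\bar y\|\le r,\qquad\|g-\bar g\|\le\gamma r.$$
Thus $\|g-G(y)\|\le\|g-\bar g\|+\|\bar g-G(\bar y)\|+\|G(\bar y)-G(y)\|\le3\gamma r$, and
$$\langle g,y\rangle\ge\|y\|^2-3\gamma r\|y\|\ge\tfrac12\|y\|^2-\tfrac92\gamma^2r^2.$$
The first claim follows because $\|\mathbf y\|^2/n\le\|\bar y\|^2+r^2\le2\|y\|^2+3r^2$. The second follows from $\|\bar g\|\le\gamma\|\mathbf y\|/\sqrt n$. ∎

### B. Multipliers

We call $\psi(\omega)=\psi_0+\sum_{m\ge1}\psi_m|z^m-1|^2$ a *Dirichlet symbol* if the numbers $\psi_m$, $m\ge0$, are nonnegative and summable. For real sequences $a,b\in\ell^2$, Parseval's identity gives an analogue of (4) in time:
$$\int\psi\,\mathrm{Re}\langle\hat a,\hat b\rangle=\psi_0\sum_k\langle a^k,b^k\rangle+\sum_{m\ge1}\psi_m\sum_k\langle a^{k+m}-a^k,\,b^{k+m}-b^k\rangle.\tag{6}$$
For parameters $\kappa\ge1$, $\varepsilon\in(0,1]$ and $\lambda\in(0,1/2]$, define
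$$M=\lambda\Delta,\qquad s=\varepsilon+\sigma,\qquad Q=\frac s\kappa I+M,\qquad\Psi_j=\frac1{(Q^{-1})_{jj}}.$$
Then $0\preceq M\preceq I$. The Cauchy–Schwarz inequality gives, for $V\in\mathbb C^n$,
$$\Psi_j|V_j|^2\le\|V\|_Q^2,\qquad\text{and hence}\qquad\Psi_j\le Q_{jj}\le4.\tag{7}$$

**Lemma 2.** *The functions $s$ and $\Psi_j$ are Dirichlet symbols.*

*Proof.* A real even function is a Dirichlet symbol if it is nonnegative at $\omega=0$ and its Fourier coefficients of nonzero index are nonpositive and summable. The Fourier series of $\sigma=2|\sin(\omega/2)|$ is
$$\sigma=\frac4\pi(1-\rho),\qquad\rho=\sum_{m\ne0}\frac{z^m}{4m^2-1},\qquad\rho(0)=1.$$
This proves the claim for $s$.

Let a prime denote deletion of row and column $j$, and put $a=(\lambda w_{ij})_{i\ne j}\ge0$. By the Schur complement formula, $\Psi_j=s/\kappa+M_{jj}-a^T(Q')^{-1}a$. Write $Q'=\beta I-B$, where
$$\beta=1+\frac{\varepsilon+4/\pi}\kappa,\qquad B=I-M'+\frac{4\rho}{\pi\kappa}I.$$
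The Fourier coefficients of $B$ are entrywise nonnegative matrices, and their sum has row sums less than $\beta$. Therefore $(Q')^{-1}=\sum_{l\ge0}\beta^{-l-1}B^l$ has nonnegative, summable Fourier coefficients. Since $\Psi_j(0)>0$, the claim follows. ∎

### C. An Inequality for One Column

The next lemma produces the constant in (2). Put
$$p=\kappa^2+1,\qquad q=\kappa^2-1,\qquad\vartheta_j=\min\{2p,\ \Psi_j(M^\dagger)_{jj}\}.$$
At a fixed frequency, define for $X,Y\in\mathbb C^n$
$$\begin{aligned}\mathcal B_j(X,Y)={}&\|X\|_Q^2-\kappa^2\|Y\|_Q^2-2\,\mathrm{Re}\,X^{\mathsf H}(\kappa sI+M)Y\\&+2p\Big[\Psi_j\,\mathrm{Re}\big(\overline{(X_j+Y_j)}\,Y_j\big)+q\vartheta_j\|Y\|_M^2\Big].\end{aligned}$$

**Lemma 3.** *If $(\mathrm isI+M)Y$ is a multiple of $e_j$, then $\mathcal B_j(X,Y)\ge0$ for every $X$.*

*Proof.* Replacing $(s,M)$ by $(1,M/s)$ divides $\mathcal B_j$ by $s$ and leaves $\vartheta_j$ unchanged. The case $Y=0$ is trivial. By homogeneity, we may thus assume $s=1$ and $Y=(\mathrm iI+M)^{-1}e_j$.

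For a function $\phi(t)$, write $[\phi]=e_j^T\phi(M)e_j$. This is an average of $\phi$ over the eigenvalues of $M$. Put
$$K=\Big[\frac1{1+t^2}\Big],\quad E=\Big[\frac t{1+t^2}\Big],\quad P=\frac1{\Psi_j},\quad m_l=\Big[\frac{t^l}{(1+t^2)(t+1/\kappa)}\Big].$$
Then $\|Y\|^2=K$, $\|Y\|_M^2=E$ and $Y_j=E-\mathrm iK$. Moreover, $m_0=\kappa(K-m_1)$ and $m_2=E-m_1/\kappa$. With $b=(\kappa I+M)Y$, we obtain
$$\begin{aligned}P&=m_0+m_2=E+\kappa K-pm_1/\kappa,\\ b^{\mathsf H}Q^{-1}b&=\kappa^2m_0+2\kappa m_1+m_2=E+\kappa^3K-q^2m_1/\kappa,\\(Q^{-1}b)_j&=m_2+\kappa m_1-\mathrm i(\kappa m_0+m_1)=E+qm_1/\kappa-\mathrm i(\kappa^2K-qm_1).\end{aligned}$$

The terms of $\mathcal B_j$ that contain $X$ are $\|X\|_Q^2-2\,\mathrm{Re}\,X^{\mathsf H}d$, where $d=b-p\Psi_jY_je_j$. Their minimum is $-d^{\mathsf H}Q^{-1}d$. Using $p-2=q$, we get
$$\begin{aligned}P\min_X\mathcal B_j={}&-P\big(b^{\mathsf H}Q^{-1}b+\kappa K+\kappa^2E\big)+2p\,\mathrm{Re}\big(\overline{Y_j}(Q^{-1}b)_j\big)\\&-pq(E^2+K^2)+2pq\vartheta_jPE.\end{aligned}$$
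Substituting the three identities in the first two terms and expanding yields
$$P\min_X\mathcal B_j=p(\kappa E-K)^2+4m_1(\kappa^3E+K)+pq\Big(2\vartheta_jPE-2E^2-\frac q{\kappa^2}m_1^2\Big).$$

Since $0\le q\le\kappa^2$, it suffices to show that $\vartheta_jPE\ge E^2+m_1^2$. We check both possible values of $\vartheta_j$.

For the first, comparing integrands gives $m_1\le\kappa E$ and $E\le2P$. Hence $E^2+m_1^2\le pE^2\le2pPE$.

For the second, the Cauchy–Schwarz inequality gives
$$\big((M^\dagger)_{jj}-E\big)E=\Big[\frac{1_{t>0}}{t(1+t^2)}\Big]\Big[\frac t{1+t^2}\Big]\ge\Big[\frac{1_{t>0}}{1+t^2}\Big]^2\ge m_1^2.\qquad∎$$

## IV. Geometric Convergence below the Critical Gain

Condition (2) holds if and only if there is a number $\kappa\ge1$ such that
$$\kappa^2>\gamma^2-1,\qquad(\kappa^2-1)\,\mu\alpha_jR_j\le1\quad\text{for all }j.\tag{8}$$
If $\gamma<\sqrt2$, then $\kappa=1$ satisfies (8) for all networks and gains.

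### A. The Perturbed Iteration

The map $\Pi(\mathbf v)=\mathcal P_{\Omega_a}\{\mathbf x^*-\lambda\mathbf F_a(\mathbf x^*)+\mathbf v\}-\mathbf x^*$ is nonexpansive, and $\Pi(0)=0$. For any $G\in\mathcal M_\gamma$ and any input sequence $\mathbf f$, consider
$$\mathbf y^0=0,\qquad\mathbf y^{k+1}=\Pi\big(\mathbf y^k-M\mathbf y^k-\lambda\Lambda\,\mathrm{Diag}(g^k)+\mathbf f^k\big).\tag{9}$$
All sequences are extended by zero to $k<0$. Put $\eta_j=\lambda\alpha_j$.

Let $\varphi_j(t)=\mathbf F_j(x^*)\,t$ for $t\in\Omega_j-x_j^*$, and $\varphi_j(t)=+\infty$ otherwise. This function is convex, and $\varphi_j\ge\varphi_j(0)=0$. The optimality condition of the projection turns (9) into
$$\partial\mathbf y+M\mathbf y+\lambda\Lambda\,\mathrm{Diag}(g+\nu)=\mathbf f,\tag{10}$$
where $\nu_j^k$ is a subgradient of $\varphi_j$ at $y_j^{k+1}$.

**Lemma 4.** *Let (8) hold. There is $c=c(\gamma,\kappa)\in(0,\frac1{2\gamma}]$ with the following property. If $\lambda\le1/2$ and $\lambda\alpha_{\max}\le c$, then for every $G\in\mathcal M_\gamma$, every solution of (9) with $\mathbf y,\mathbf f\in\ell^2$ satisfies*
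$$\|\mathbf y\|_{\ell^2}^2\le\frac1\varepsilon\int\frac{\|\hat{\mathbf f}\|^2}{\varepsilon+\sigma},\qquad\varepsilon=\frac1{C'nR}.\tag{11}$$
*The constant $C'\ge2$ depends only on $\gamma,\kappa,\lambda,\alpha_{\min}$.*

*Proof.* For now let $\varepsilon\in(0,1]$ be arbitrary, and set
$$N^2=\int\|\hat{\mathbf y}\|_Q^2,\qquad Z^2=\|\partial\mathbf y\|_{\ell^2}^2=\int\sigma^2\|\hat{\mathbf y}\|^2,\qquad\Phi^2=\int\frac{\|\hat{\mathbf f}\|^2}s.$$
Constants denoted by $C_0$ depend only on $\gamma$ and $\kappa$. Those denoted by $C_1$ may also depend on $\lambda$ and $\alpha_{\min}$. Their values may change from line to line.

*Step 1: the game mapping.* By (4), (5), (6) and Lemma 2,
$$\int\|\hat{\mathbf h}\|_Q^2\le(\gamma^2-1)N^2,\qquad\int\mathrm{Re}\langle\hat{\mathbf h},(\kappa sI+M)\hat{\mathbf y}\rangle\ge0,\qquad\int\|\hat{\mathbf g}\|_Q^2\le\gamma^2N^2.\tag{12}$$
Since $sI\preceq\kappa Q$, we also have
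$$\int\sigma\|\hat{\mathbf g}\|\|\hat{\mathbf y}\|\le\kappa\gamma N^2,\qquad\int\|\hat{\mathbf y}\|\|\hat{\mathbf f}\|\le\sqrt\kappa\,N\Phi.\tag{13}$$

*Step 2: the projection.* By (10), $\nu\in\ell^2$. With $Y=\hat{\mathbf y}e_j$, column $j$ of (10) reads
$$((z-1)I+M)Y+\eta_j(\hat g_j+\hat\nu_j)e_j=\hat{\mathbf f}e_j.\tag{14}$$
Multiply by $(zY)^{\mathsf H}$ and take real parts. The first term becomes $(1-\cos\omega)\|Y\|^2+\cos\omega\,\|Y\|_M^2$. This is at least $\|Y\|_M^2$, because $M\preceq I$.

For every Dirichlet symbol $\psi$, identity (6) and monotonicity of subgradients give $\int\psi\,\mathrm{Re}(\overline{\hat\nu_j}\,z\hat y_j)\ge0$. Therefore
$$\int\psi\Big[\mathrm{Re}(\overline{\hat g_j}\,z\hat y_j)+\frac1{\eta_j}\|\hat{\mathbf y}e_j\|_M^2\Big]\le\frac1{\eta_j}\int\psi\,\|\hat{\mathbf y}e_j\|\,\|\hat{\mathbf f}e_j\|.\tag{15}$$

Take $\psi=\Psi_j$ and sum over $j$. By (8), $1/\eta_j\ge qR_j/\lambda=q(M^\dagger)_{jj}$, so $\Psi_j/\eta_j\ge q\vartheta_j$. By (7) and (12), removing the factor $z$ costs at most $\sum_j\int\sigma\Psi_j|\hat g_j||\hat y_j|\le2\gamma NZ$. Together with (13), this gives
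$$\sum_j\int\Big[\Psi_j\,\mathrm{Re}(\overline{\hat g_j}\,\hat y_j)+q\vartheta_j\|\hat{\mathbf y}e_j\|_M^2\Big]\le2\gamma NZ+C_1N\Phi.$$
Using (12) and $\mathbf g=\mathbf h+\mathbf y$, we conclude that
$$\sum_j\int\mathcal B_j(\hat{\mathbf h}e_j,\hat{\mathbf y}e_j)\le-(\kappa^2+1-\gamma^2)N^2+C_0NZ+C_1N\Phi.\tag{16}$$

*Step 3: applying Lemma 3.* Define
$$\mathbf d=(\mathrm isI+M)^{-1}\big(\hat{\mathbf f}+(\mathrm is-z+1)\hat{\mathbf y}\big).$$
By (14), column $j$ of $\hat{\mathbf y}-\mathbf d$ satisfies the hypothesis of Lemma 3.

On $[0,\pi]$ we have $z-1=\mathrm i\sigma e^{\mathrm i\omega/2}$, so $|\mathrm is-z+1|\le\varepsilon+\sigma^2$. Also, $(s/\kappa+t)/(s^2+t^2)\le2/s$ for $t\ge0$. Since $\varepsilon^2/s\le\varepsilon$ and $\sigma^4/s\le2\sigma^2$, it follows that
$$D^2:=\int\|\mathbf d\|_Q^2\le6\Phi^2+6\varepsilon\|\mathbf y\|_{\ell^2}^2+12Z^2.$$

The quadratic form $\mathcal B_j$ is bounded by a constant $C_0$ in the norm $\|\cdot\|_Q$. This follows from (7), $\vartheta_j\le2p$ and $\kappa sI+M\preceq\kappa^2Q$. Hence replacing $\hat{\mathbf y}$ by $\hat{\mathbf y}-\mathbf d$ changes the left side of (16) by at most $C_0D(N+D)$. After this replacement it is nonnegative by Lemma 3. Since $\kappa^2+1-\gamma^2>0$, Young's inequality yields
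$$N^2\le C_0\big(Z^2+\varepsilon\|\mathbf y\|_{\ell^2}^2\big)+C_1\Phi^2.\tag{17}$$

*Step 4: the increments.* Take the $\ell^2$ inner product of (10) with $\partial\mathbf y$. We have
$$-\langle M\mathbf y,\partial\mathbf y\rangle=\tfrac12\langle M\partial\mathbf y,\partial\mathbf y\rangle\le\tfrac12Z^2.$$
The subgradient inequality gives $\sum_{k\le m}\nu_j^k(y_j^{k+1}-y_j^k)\ge\varphi_j(y_j^{m+1})\ge0$. By (13), therefore,
$$\tfrac12Z^2\le\kappa\gamma\,\eta_{\max}N^2+\|\mathbf f\|_{\ell^2}Z.$$
As $s\le3$, this implies $Z^2\le4\kappa\gamma\,\eta_{\max}N^2+12\Phi^2$. Choose $c=1/(8\kappa\gamma C_0)$, with $C_0\ge1$ the constant in (17). The term $Z^2$ can then be absorbed, and
$$N^2\le C_1\big(\varepsilon\|\mathbf y\|_{\ell^2}^2+\Phi^2\big).\tag{18}$$

*Step 5: conclusion.* Inequality (15) with $\psi=1$, together with (13), gives $\sum_k\langle g^k,y^k\rangle\le\kappa\gamma N^2+C_1N\Phi$. Moreover, $\sum_k\|\mathbf y^k\|_\Delta^2\le N^2/\lambda$. Lemma 1 and $R\ge1/4$ now give $\|\mathbf y\|_{\ell^2}^2\le C_1nR(N^2+\Phi^2)$. By (18),
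$$\|\mathbf y\|_{\ell^2}^2\le\tfrac12C'nR\big(\varepsilon\|\mathbf y\|_{\ell^2}^2+\Phi^2\big)$$
for some $C'\ge2$ that depends only on $\gamma,\kappa,\lambda,\alpha_{\min}$. The choice $\varepsilon=1/(C'nR)\le1$ proves (11). ∎

### B. Convergence of GRANE

**Theorem 1.** *Let Assumptions 1–3 and condition (2) hold, and choose $\kappa\ge1$ as in (8). If*
$$\lambda\le\min\Big\{\frac12,\ \frac{c(\gamma,\kappa)}{\mu\alpha_{\max}}\Big\},$$
*then every trajectory of GRANE satisfies*
$$\|\mathbf x^k-\mathbf x^*\|^2\le T\,e^{-k/T}\,\|\mathbf x^0-\mathbf x^*\|^2,\qquad T=C\,nR\ln(2+nR),$$
*where $C$ depends only on $\gamma,\kappa,\lambda,\mu\alpha_{\min}$. In particular, if $\gamma<\sqrt2$, the gains are arbitrary, and neither the step size bound nor $C$ depends on the network or on $n$.*

*Proof.* Let $G(y)=\mathbf F(x^*+y)-\mathbf F(x^*)$. We first show that in (9), $\mathbf f\in\ell^2$ implies $\mathbf y\in\ell^2$. For $t\in[0,1]$, the map $G_t=(1-t)\,\mathrm{id}+tG$ belongs to $\mathcal M_\gamma$. Call $t$ *good* if the implication holds for $G_t$.

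For $t=0$, the linear map inside $\Pi$ multiplies column $j$ by $I-M-\eta_je_je_j^T$. This matrix is symmetric, and its eigenvalues lie in $[-1/2,1)$ because the graph is connected. The unforced iteration is thus a contraction, and $0$ is good.

Suppose that $t$ is good and $|t'-t|\le\varepsilon/2$, with $\varepsilon$ from (11). A solution for $G_{t'}$ is also a solution for $G_t$, with the $k$th input changed by at most $\eta_{\max}\gamma|t'-t|\|\mathbf y^k\|\le\frac\varepsilon2\|\mathbf y^k\|$. Truncate this modified input after time $m$, which does not affect $\mathbf y^0,\dots,\mathbf y^{m+1}$. Since $t$ is good, (11) applies and gives
$$\Big(\sum_{k\le m+1}\|\mathbf y^k\|^2\Big)^{1/2}\le\frac{\|\mathbf f\|_{\ell^2}}\varepsilon+\frac12\Big(\sum_{k\le m}\|\mathbf y^k\|^2\Big)^{1/2}.$$
Hence $t'$ is good. After finitely many such steps, $t=1$ is good.

Now take $\mathbf f^0=\mathbf x^0-\mathbf x^*-\lambda(\mathbf F_a(\mathbf x^0)-\mathbf F_a(\mathbf x^*))$ and $\mathbf f^k=0$ for $k\ne0$. Then $\|\mathbf f^0\|\le2\|\mathbf x^0-\mathbf x^*\|$, and $\mathbf y^k=\mathbf x^k-\mathbf x^*$ for $k\ge1$. Since $\sigma\ge2\omega/\pi$, we have $\int(\varepsilon+\sigma)^{-1}\le\frac12\ln(1+2/\varepsilon)$. By (11), for a suitable $C$,
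$$\sum_{k\ge0}\|\mathbf x^k-\mathbf x^*\|^2\le\Big(1+\frac2\varepsilon\ln\big(1+\tfrac2\varepsilon\big)\Big)\|\mathbf x^0-\mathbf x^*\|^2\le T\|\mathbf x^0-\mathbf x^*\|^2.$$

This bound holds for every initial point. Therefore the tails $V_k=\sum_{l\ge k}\|\mathbf x^l-\mathbf x^*\|^2$ satisfy $V_k\le T\|\mathbf x^k-\mathbf x^*\|^2$. It follows that $V_{k+1}\le(1-1/T)V_k$, which proves the theorem. ∎

### C. Discussion

For a common gain and $\gamma>\sqrt2$, the bound (2) is at least $1/(4R\lambda_2)$ times the bound (1). On very well connected graphs, (1) can thus be better by a factor of at most four. On the following graphs, with uniform nearest-neighbor weights, (2) is better by an unbounded factor. The table gives the order of the admissible gain for fixed $\mu$ and $L$.

| Graph | By (1) | By (2), $\gamma>\sqrt2$ | By (2), $\gamma\le\sqrt2$ |
|---|---|---|---|
| Ring | $n^{-2}$ | $n^{-1}$ | unrestricted |
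| Two-dimensional torus | $n^{-1}$ | $1/\log n$ | unrestricted |
| Three-dimensional torus | $n^{-2/3}$ | $1$ | unrestricted |

The factor $nR$ in Theorem 1 cannot be avoided. For $\mathbf F(x)=\mu x$ without constraints, GRANE multiplies column $j$ by the symmetric matrix $I-\lambda(\Delta+\mu\alpha_je_je_j^T)$. The vector $v=R_j\mathbf 1-\Delta^\dagger e_j$ satisfies $v_j=0$, $\|v\|_\Delta^2=R_j$ and $\|v\|^2\ge nR_j^2$. So this matrix has an eigenvalue of at least $1-\lambda/(nR_j)$, whatever the gains. For $\gamma<\sqrt2$, gains chosen without knowledge of the network therefore lose at most a logarithmic factor in the worst case.

For $\gamma>\sqrt2$, the constant $C$ depends on $R$ through the gain. If the gain is reduced further, Lemma 1 alone gives an explicit rate.

**Proposition 1.** *Under Assumptions 1–3, let $\Lambda=\alpha I$ with $\alpha\le\mu/(12L^2R)$, and let $\lambda\le1/10$. Then*
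$$\|\mathbf x^{k+1}-\mathbf x^*\|^2\le\Big(1-\frac{\lambda\alpha\mu}{4n}\Big)\|\mathbf x^k-\mathbf x^*\|^2.$$

*Proof.* Put $\mathbf y=\mathbf x^k-\mathbf x^*$ and $\mathbf v=\Delta\mathbf y+\alpha\,\mathrm{Diag}(g)$. Lemma 1 and $\alpha\gamma^2\le1/(12R)\le1/3$ give
$$\langle\mathbf v,\mathbf y\rangle\ge\tfrac12\|\mathbf y\|_\Delta^2+\frac\alpha{4n}\|\mathbf y\|^2,\qquad\|\mathbf v\|^2\le5\|\mathbf y\|_\Delta^2+\frac{4\alpha}{3n}\|\mathbf y\|^2\le10\langle\mathbf v,\mathbf y\rangle.$$
Hence $\|\Pi(\mathbf y-\lambda\mathbf v)\|^2\le\|\mathbf y\|^2-\lambda\langle\mathbf v,\mathbf y\rangle$, and the claim follows. ∎

At the largest permitted $\alpha$ and $\lambda$, the time constant is $O(\gamma^2nR)$. By comparison, the reciprocal of the restricted monotonicity constant in [4, Lemma 3] is at least $\gamma^2n/(4\lambda_2)$.

The number $\sqrt2=1/\cos(\pi/4)$ has a geometric meaning. For an affine game mapping with matrix $A$, the condition $\gamma\le\sqrt2$ confines the numerical range of $A$ to a sector of half-angle $\pi/4$. Without constraints this angle alone suffices, by an argument of small-phase type (see [16]).

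**Proposition 2.** *Under Assumptions 1–3, let $\Omega=\mathbb R^n$ and $\mathbf F(x)=Ax+b$. Suppose that $|\mathrm{Im}\,v^{\mathsf H}Av|\le\mathrm{Re}\,v^{\mathsf H}Av$ for all $v\in\mathbb C^n$. Then, for all positive gains, GRANE converges geometrically when $\lambda$ is small enough.*

*Proof.* It suffices to show that all eigenvalues of the linear part of $\mathbf F_a$ have positive real part. Suppose that $(uI+\Delta)\mathbf y+\Lambda\,\mathrm{Diag}(g)=0$, where $\mathbf y\ne0$, $\mathbf g=\mathbf yA^T$ and $\mathrm{Re}\,u\ge0$. By conjugation we may assume $\mathrm{Im}\,u\ge0$. Then
$$u\,\mathrm{trace}(\mathbf g^{\mathsf H}\mathbf y)+\mathrm{trace}(\mathbf g^{\mathsf H}\Delta\mathbf y)+\sum_j\alpha_j|g_j|^2=0.$$
Both traces lie in the sector, the second by (4). After multiplication by $e^{-\mathrm i\pi/4}$, all three terms have nonnegative real part, so $g=0$. This forces $u=0$ and $\mathbf y=\mathbf 1y^T$. Then $Ay=g=0$, a contradiction. ∎

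## V. Divergence above the Critical Gain

We now show that (2) is sharp, using quadratic games with skew-symmetric coupling, the type simulated in [1]. Place $n=d^2$ players on the torus $\mathbb Z_d^2$, where $d$ is a multiple of four. Let $w_{ii}=1/2$, and give weight $1/8$ to each of the four neighbors.

The characters $\chi_\xi(v)=e^{2\pi\mathrm i\,\xi\cdot v/d}$, with $-d/2<\xi_1,\xi_2\le d/2$, are eigenvectors of $\Delta$. The eigenvalues are
$$\ell(\xi)=\tfrac12\big(\sin^2(\pi\xi_1/d)+\sin^2(\pi\xi_2/d)\big).$$
Since $2\|\xi\|^2/n\le\ell(\xi)\le\pi^2\|\xi\|^2/(2n)$, we have for all $j$
$$R_j=R=\frac1n\sum_{\xi\ne0}\frac1{\ell(\xi)}=\Theta(\log n).$$

**Theorem 2.** *Let $L>\sqrt2\mu$ and $\delta>0$. On every sufficiently large torus as above, there is an unconstrained quadratic game with constants $\mu$ and $L$ that has the following property. If $\Lambda=\alpha I$ and*
$$\alpha R\,(L^2-2\mu^2)\ge(1+\delta)\mu,$$
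*then for every $\lambda>0$ the iterates of GRANE are unbounded for almost every initial point.*

*Proof.* Put $\kappa=\sqrt{\gamma^2-1}>1$ and $\xi^0=(d/4,0)$. Define $\varsigma(\xi)=\mathrm{sign}\sin(2\pi\xi_1/d)$, except at $\pm\xi^0$, where we reverse the sign: $\varsigma(\pm\xi^0)=\mp1$. Define $A$ by
$$A\chi_\xi=a(\xi)\chi_\xi,\qquad a(\xi)=1+\mathrm i\kappa\,\varsigma(\xi).$$
Since $\varsigma$ is odd, $A-I$ is real and skew-symmetric. The spectral norm of $A$ is $\gamma$. The costs $J_i=\frac12x_i^2+x_i\sum_{j\ne i}A_{ij}x_j$ therefore give $\mathbf F(x)=Ax$ with the required constants.

For $\mathrm{Re}\,u>0$, consider $\mathbf x=(uI+\Delta)^{-1}\mathrm{Diag}(\chi_{\xi^0})$. Its row $v$ equals
$$\frac1n\sum_\xi\frac{\overline{\chi_\xi(v)}}{u+\ell(\xi)}\,\chi_{\xi^0+\xi}.$$
Consequently, $\mathbf F_a(\mathbf x)=-u\mathbf x$ whenever
$$1+\frac\alpha n\sum_\xi\frac{a(\xi^0+\xi)}{u+\ell(\xi)}=0.\tag{19}$$

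Put $u=\zeta/(nR)$ with $|\zeta|\le2$. For $\xi\ne0$ we then have $|u|/\ell(\xi)\le1/R$. Moreover, for such $\xi$ we have $a(\xi^0+\xi)=1+\mathrm i\kappa$ unless $|\xi_1|\ge d/4$, in which case $\ell(\xi)\ge1/4$. Hence
$$\frac1{nR}\sum_{\xi\ne0}\frac{a(\xi^0+\xi)}{u+\ell(\xi)}=1+\mathrm i\kappa+r_n(\zeta),$$
where, for large $n$, the function $r_n$ is holomorphic and uniformly $O(1/R)$ on $|\zeta|\le2$. With $t=1/(\alpha R)$, equation (19) becomes
$$1-\mathrm i\kappa+(1+t+\mathrm i\kappa)\zeta+\zeta r_n(\zeta)=0.\tag{20}$$

Without the last term, (20) has the root
$$\zeta_t=-\frac{1-\mathrm i\kappa}{1+t+\mathrm i\kappa},\qquad|\zeta_t|\le1,\qquad\mathrm{Re}\,\zeta_t=\frac{\kappa^2-1-t}{(1+t)^2+\kappa^2}.$$
By hypothesis, $0<t\le(\kappa^2-1)/(1+\delta)$. Thus $\mathrm{Re}\,\zeta_t\ge2\varrho$ for some $\varrho\in(0,1/2]$ that depends only on $\kappa$ and $\delta$.

On the circle $|\zeta-\zeta_t|=\varrho$, the affine part of (20) has modulus at least $\varrho$. For large $n$, we have $|\zeta r_n(\zeta)|<\varrho$ there, uniformly in $t$. By Rouché's theorem, (20) has a root with positive real part. The linear map $\mathrm{id}-\lambda\mathbf F_a$ then has the eigenvalue $1+\lambda u$, whose modulus exceeds one for every $\lambda>0$. The initial points with bounded orbits thus form a proper subspace. ∎

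Call a pair $(\alpha,W)$ *unsafe* if there is a game satisfying Assumptions 1 and 2 for which no step size makes GRANE with $\Lambda=\alpha I$ globally convergent. Theorems 1 and 2 together give the following.

**Corollary 1.** *If $L\le\sqrt2\mu$, there are no unsafe pairs. If $L>\sqrt2\mu$, then*
$$\inf\{\alpha R:(\alpha,W)\text{ is unsafe}\}=\frac\mu{L^2-2\mu^2}.$$

## VI. Conclusion

GRANE needs a restriction on its gains only when the condition number of the game exceeds $\sqrt2$. Beyond that value, every common gain below $\mu/(R(L^2-2\mu^2))$ is admissible, and no larger multiple of $1/R$ works for all networks. The worst case is approached by unconstrained quadratic games, so nonlinearity and constraints do not lower the threshold. A particular network may tolerate larger gains, and finding its own critical gain remains open. Other open directions are the best value of the step size constant $c(\gamma,\kappa)$ and the extension to directed or time-varying graphs.
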